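# Safe Borrowing with Generalized Power Priors: A Dimension-Free James–Stein Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior built from historical data lowers risk when the past resembles the present, and can raise it without limit otherwise. Call an estimator *safe* if its risk never exceeds that of ignoring the historical data. For a Gaussian current study, we prove that the posterior mean or mode under any log-concave prior has an explicit safe modification that costs at most the risk of ten parameters. The bound holds at every parameter value and in every dimension. It covers every convex-penalized least squares estimator and extends to Kullback–Leibler prediction. For the generalized power priors of Kimura and Bondell with $d$ parameters and any number of historical studies, it yields a phase transition: the worst-case price of safety is at most 10 when $\alpha\le-1$ and equals $d$ when $\alpha>-1$. For self-decomposable historical posteriors, one explicit prior is safe at all sample sizes and has Bayes regret at most 2, the best possible constant.

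## 1 Introduction

Trials with many subgroups, endpoints or biomarkers rarely collect enough observations to estimate every effect well, so earlier studies are an attractive source of precision. The analyst cannot know whether those studies still describe the population of interest. The power prior of Ibrahim and Chen (2000) responds by discounting the historical likelihood, and Ibrahim, Chen and Sinha (2003) identified its posterior as a Kullback–Leibler (KL) barycenter. Seeking robustness to conflict, Kimura and Bondell (2025) replaced KL by Amari's $\alpha$-divergence and studied how $\alpha$ affects the sensitivity and shape of the posterior.

These variational characterizations do not say what robustness costs. We ask the question in its strictest form. Suppose that borrowing must *never* increase the mean squared error, however wrong the historical data are. How much of its benefit must be given up?

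With one or two parameters, all of it must be, because the usual estimator is admissible. From three parameters on, James and Stein (1961) showed that most of the benefit of shrinking toward a point can be kept. Their argument has since been adapted to Gaussian priors, convex sets and particular thresholding rules. This paper gives one construction for all log-concave priors, with a cost that depends on neither the prior nor the dimension.

**Contributions.** The results are as follows.

- **A dimension-free price of safety.** Every firmly nonexpansive estimator $\delta$ has an explicit modification satisfying
$$R(\theta,\delta^{\rm safe})\le\min\{d,\ R(\theta,\delta)+10\}\quad\text{for all }\theta\in\mathbb R^d .$$
The class includes posterior means and modes under all log-concave priors.
- **A phase transition in $\alpha$.** Generalized power priors with $\alpha\le-1$ obey this bound for any number of historical studies. For every $\alpha>-1$, safety can cost the entire benefit of borrowing.
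- **A prior with the optimal constant.** For self-decomposable historical posteriors, a commensurate prior with a flat hyperprior is safe and has Bayes regret at most 2. No safe estimator has a smaller worst-case regret.
- **Safe prediction.** The main bound carries over to the predictive distribution of a future study under KL loss.

**Organization of the paper.** Section 2 sets up the problem and reviews earlier work. Section 3 constructs the estimator, and Section 4 computes it in three cases. Section 5 states the main theorems, Section 6 applies them to regression and prediction, and Section 7 lists what remains open. All proofs are in the supplementary material.

## 2 Background

The current study is summarized by $X\sim N_d(\theta,I)$. General covariance matrices are treated in Corollary 2. There are $K$ historical studies, regarded as fixed, with likelihoods $L_1,\dots,L_K$.

**Definition 1 (Generalized power prior).** Let $\pi_0$ be a baseline prior, let $\xi_0,\dots,\xi_K\ge0$ sum to one, and put $z=(1+\alpha)/2$. The generalized power prior is
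$$\pi_\alpha(\theta)\propto\pi_0(\theta)\Big\{\xi_0+\sum_{j=1}^K\xi_jL_j(\theta)^z\Big\}^{1/z}.$$
At $\alpha=-1$ it is defined as the limit $\pi_0\prod_jL_j^{\xi_j}$.

The case $K=1$ is the prior of Kimura and Bondell (2025). The value $\alpha=-1$ gives the ordinary power prior. The value $\alpha=1$ gives a robust mixture prior of the kind used by Schmidli et al. (2014).

**Assumption 1.** The functions $\pi_0,L_1,\dots,L_K$ are positive, finite and log-concave on $\mathbb R^d$.

This allows a flat baseline, and historical likelihoods from Gaussian, logistic or Poisson regression, or Cox partial likelihoods.

Write $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. The no-borrowing estimator $X$ has risk $d$, so one unit of risk is the cost of estimating one parameter.

**Definition 2 (Price of safety).** An estimator is *safe* if its risk is at most $d$ for every $\theta$, that is, if it is minimax. The price of safety of an estimator $\delta$ is
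$$\mathcal P(\delta)=\inf_{\tilde\delta\ \text{safe}}\ \sup_\theta\,\{R(\theta,\tilde\delta)-R(\theta,\delta)\}.$$

Taking $\tilde\delta=X$ shows that $\mathcal P(\delta)\le d$.

The use of past experience under a cap on the risk goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). In the borrowing literature, Kopp-Schneider, Calderazzo and Wiesenfarth (2020) showed that strict type I error control typically rules out gains in power. Reznik (2026) derived the best discount when the discrepancy between studies is given.

The closest results come from shrinkage estimation. Berger (1982a,b) built minimax estimators that retain much of the benefit of a Gaussian prior, and Berger and Robert (1990) studied hierarchical versions. Green and Strawderman (1991) shrank an unbiased estimator toward a possibly biased one. Bock (1982) and Kuriki and Takemura (2000) shrank toward polyhedra and smooth convex sets. Zhou and Hwang (2005) and Maruyama (2014) designed minimax rules that threshold. George (1986) and Bhagwat, Strawderman and George (2026) combined several shrinkage targets. To our knowledge, none of this work gives a dimension-free bound on $\mathcal P(\delta)$ for general log-concave priors or convex penalties.

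The basic tool is the following identity.

**Theorem 1 (Stein, 1981).** *Let $\delta(x)=x-F(x)$, where $F$ is locally Lipschitz and $F$ and its derivative have polynomial growth. Then $R(\theta,\delta)=E_\theta\,\mathrm{SURE}(X)$, where*
$$\mathrm{SURE}=d-2\operatorname{div}F+|F|^2 .$$
*For a posterior mean with marginal density $m$, one has $F=-\nabla\log m$ and $\mathrm{SURE}=d+2\Delta m/m-|\nabla\log m|^2$.*

## 3 Generalization

We generalize the James–Stein construction to the following class.

**Definition 3.** An estimator $\delta(x)=x-F(x)$ is *firmly nonexpansive* if
$$\langle\delta(x)-\delta(x'),\,F(x)-F(x')\rangle\ge0\quad\text{for all }x,x'.\tag{1}$$

Condition (1) is equivalent to $|F(x)-F(x')|^2\le\langle F(x)-F(x'),x-x'\rangle$, and it makes both $\delta$ and $F$ 1-Lipschitz. Put
$$k=\operatorname{div}F,\qquad b=\tfrac12|F|^2,$$
with $k=0$ on the null set where $F$ is not differentiable. Then $\mathrm{SURE}=d-2(k-b)$. Here $k$ counts the degrees of freedom supplied by the prior, and $b$ measures conflict.

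It is tempting to switch borrowing off where $b>k$. However, the switch contributes its own divergence to Theorem 1, and $k$ need not even be continuous. We instead average over analyses that borrow more strongly than $\delta$.

For $s\ge1$, let
$$T_s(u)=u+(s-1)F(u),\qquad u_s(x)=T_s^{-1}(x).$$
The inverse exists by Lemma 2. If $\delta$ is the posterior mode under a log-concave prior $\pi$, then $\delta(u_s(x))$ is the posterior mode under $\pi^s$. Thus $s$ acts as a power parameter. The maps $T_s$ are familiar from monotone operator theory (Minty, 1962) and displacement interpolation (McCann, 1997). For a projection, they move points along the normal rays used by Bock (1982) and Kuriki and Takemura (2000).

Below, $[\,\cdot\,]_{u_s(x)}$ means that every function in the bracket is evaluated at $u_s(x)$.

**Proposition 1.** *Let $\delta$ be firmly nonexpansive. Let $a,\beta:\mathbb R^d\to[0,\infty)$ be Borel functions with $\beta$ bounded, and suppose that*
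$$\int_1^\infty\big[\beta\,b\,s^{-a-1}\big]_{u_s(x)}\,ds\le1\quad\text{for all }x.\tag{2}$$
*Put $c=(k-2-a)_+$ and*
$$\gamma(x)=\int_1^\infty\big[\beta\,c\,s^{-a-2}F\big]_{u_s(x)}\,ds .$$
*Then $|\gamma|^2\le d^2\sup\beta$, and every nondegenerate Gaussian density $\phi$ satisfies*
$$\int\big(-2\langle\gamma,\nabla\phi\rangle-|\gamma|^2\phi\big)\ge2\int\beta c\,\phi.\tag{3}$$
*In particular, $X-\gamma(X)$ has risk at most $d-2E_\theta[\beta(X)c(X)]$.*

Condition (2) holds when $a>0$ is constant and $\beta=2a/(|F|^2+\varepsilon)$ with $\varepsilon>0$. The resulting estimator has risk at most
$$d-E_\theta\frac{4a(k-2-a)_+}{|F|^2+\varepsilon}.\tag{4}$$
For small $a$, it strictly improves on $X$ whenever $k>2$ on a set of positive measure. For $\delta\equiv0$ and $a=(d-2)/2$, its limit as $\varepsilon\to0$ is exactly the James–Stein estimator.

To track the risk of $\delta$ itself, we take $\beta=1$ and $a=b+3$. Lemmas 2 and 3 show that this choice also satisfies (2).

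**Definition 4 (Safe version).** Let $y_s=F(u_s(x))$, $b_s=|y_s|^2/2$ and $k_s=k(u_s(x))$. The safe version of $\delta$ is
$$\delta^{\rm safe}(x)=x-\int_1^\infty(k_s-b_s-5)_+\,s^{-b_s-5}\,y_s\,ds.\tag{5}$$

Formula (5) is a one-dimensional integral with no tuning parameter.

## 4 Examples

To evaluate (5), one needs only $y_s$ and $k_s$. Derivations are in Section C.

**Example 1 (Gaussian historical study).** For the prior $N_d(\mu,P^{-1})$,
$$y_s=P(I+sP)^{-1}(x-\mu),\qquad k_s=\operatorname{tr}\{P(I+P)^{-1}\}.$$

**Example 2 (Conflict in a few coordinates).** Under the prior $\exp(-\lambda\|\theta-\mu\|_1)$, the posterior mode is soft thresholding toward the historical estimate $\mu$. Here
$$y_{s,i}=\operatorname{sign}(x_i-\mu_i)\min\{|x_i-\mu_i|/s,\lambda\},\qquad k_s=\#\{i:|x_i-\mu_i|<s\lambda\}.$$
Take $\lambda^2=2\log(d/r)$ with $1\le r<d$. By Theorem 2 below, the safe version has risk at most $2r\log(ed/r)+10$ whenever $\theta$ and $\mu$ differ in at most $r$ coordinates. Its risk is at most $d$ everywhere.

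**Example 3 (Order restrictions).** Let $\delta$ be the projection $\Pi$ onto a polyhedron, such as the cone of monotone dose–response curves. Then $y_s=(x-\Pi x)/s$. For almost every $x$, $k_s$ is the codimension of the smallest face containing $\Pi x$.

## 5 Theory

Auxiliary lemmas are stated in Section A of the supplement, and proofs are given in Section B.

### 5.1 Robustness against Arbitrary Prior–Data Conflict

**Theorem 2 (Dimension-free price of safety).** *For every $d\ge1$, every firmly nonexpansive $\delta$ and every $\theta\in\mathbb R^d$,*
$$R(\theta,\delta^{\rm safe})\le E_\theta\min\{d,\ \mathrm{SURE}(X)+10\}\le\min\{d,\ R(\theta,\delta)+10\}.\tag{6}$$

The minimum in the middle term is inside the expectation. The guarantee is therefore what one would get by choosing, after seeing the data, between the risk estimates $d$ and $\mathrm{SURE}+10$ with no selection bias.

**Corollary 1.**

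*(i) The bound (6) is also attained by an admissible estimator that is the posterior mean under a possibly improper prior.*

*(ii) Let $\pi_0$ be flat and $K=1$, and let $\delta$ be the full-borrowing posterior mean. Let $\delta_\xi$ be the posterior mean under Definition 1 with $\alpha=1$ and $\xi_1=\xi$. Under Assumption 1,*
$$R(\theta,\delta^{\rm safe})\le\min\Big\{d,\ \inf_{0\le\xi\le1}R(\theta,\delta_\xi)+10\Big\}.$$

*(iii) Every 1-Lipschitz estimator $\delta$ has $\mathcal P(\delta)\le20$.*

By part (ii), one safe estimator competes with a robust mixture prior whose weight is tuned with knowledge of $\theta$.

**Corollary 2 (Arbitrary covariance and loss).** *Let $X\sim N_d(\theta,\Sigma)$, and let $R_Q$ be the risk under the loss $(\hat\theta-\theta)^\top Q(\hat\theta-\theta)$, with $\Sigma$ and $Q$ positive definite. If $\delta$ is the posterior mean or mode under a log-concave prior, there is an explicit $\tilde\delta$ such that, for all $\theta$,*
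$$R_Q(\theta,\tilde\delta)\le\min\{\operatorname{tr}(Q\Sigma),\ R_Q(\theta,\delta)+10\lambda_{\max}(Q\Sigma)\}.$$

### 5.2 Shape of the Prior and a Phase Transition in $\alpha$

**Lemma 1.** *The posterior mean and mode under any log-concave prior, proper or not, are firmly nonexpansive. So is $\arg\min_\theta\{|x-\theta|^2/2+\varphi(\theta)\}$ for every closed proper convex $\varphi$. Under Assumption 1, $\pi_\alpha$ is log-concave for all $\alpha\le-1$.*

Let $\mathcal P_d(\alpha)$ be the supremum of the price of safety of the posterior mean under $\pi_\alpha$. The supremum is over all $K$, all weights, and all $\pi_0,L_1,\dots,L_K$ satisfying Assumption 1.

**Theorem 3 (Phase transition).** *For every $d\ge1$,*
$$\min\{d,2\}\le\mathcal P_d(\alpha)\le10\quad\text{if }\alpha\le-1,\qquad\qquad\mathcal P_d(\alpha)=d\quad\text{if }\alpha>-1.$$

The KL power prior sits exactly at the boundary. For $\alpha>-1$, the prior can keep a separate mode for each of many studies, and no safe estimator gains appreciably at all of them.

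**Remark 1.** The Lipschitz constant in Corollary 1(iii) is also critical. For every $\varepsilon>0$, the supremum of $\mathcal P(\delta)$ over $(1+\varepsilon)$-Lipschitz estimators is $d$.

### 5.3 One Prior for All Sample Sizes

The prior in Corollary 1(i) depends on the precision of the current study. If the cost of safety is averaged over the historical posterior, this dependence can be removed for a large class, with the optimal constant.

A probability law $\nu$ is *self-decomposable* if, for each $\rho\in(0,1)$, a draw $\theta\sim\nu$ has the same law as $\rho\theta+\eta_\rho$ for some $\eta_\rho$ independent of $\theta$. The class is closed under products and affine maps. It contains all Gaussian laws and the logarithms of gamma variables (Shanbhag and Sreehari, 1977). It therefore contains the conjugate posteriors of the Poisson, Bernoulli and multinomial models in their natural parameters.

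Define
$$\bar\nu=\int_0^\infty\nu*N_d(0,\tau I)\,d\tau .$$
This is a commensurate prior in the spirit of Hobbs et al. (2011), with a flat hyperprior on the between-study variance. When $\nu$ is a point mass, it is Stein's harmonic prior.

**Theorem 4 (Sharp Bayes price).** *Let $d\ge3$, let $\nu$ be self-decomposable with finite second moment, and let $X\sim N_d(\theta,tI)$. For every $t>0$, the posterior means $\delta_{\bar\nu}$ and $\delta_\nu$ satisfy*
$$\sup_\theta R(\theta,\delta_{\bar\nu})\le dt,\qquad\int\{R(\theta,\delta_{\bar\nu})-R(\theta,\delta_\nu)\}\,\nu(d\theta)\le2t .$$
*For every $d\ge3$, no choice of safe estimators achieves a constant smaller than 2 for all Gaussian $\nu$.*

The first inequality is Stein's (1981) superharmonic criterion. The new content is the regret bound, whose constant is optimal.

## 6 Application

Consider a trial analyzed by a linear model with full-rank design $\mathbf Z$ and Gaussian errors of known variance $\sigma^2$. Historical trials are combined through Definition 1 with any $\alpha\le-1$. Apply Corollary 2 to the least squares estimate, with $\Sigma=\sigma^2(\mathbf Z^\top\mathbf Z)^{-1}$ and $Q=\mathbf Z^\top\mathbf Z$. The resulting fitted values never have larger total mean squared error than those of least squares. Their error exceeds that of the Bayesian analysis by at most $10\sigma^2$, whatever the number of coefficients, the historical designs or the size of the conflict.

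Planning a later trial requires a predictive distribution as well. Let the current and future summaries be independent, with $X\sim N_d(\theta,I/n)$ and $Y\sim N_d(\theta,I/n')$, and define
$$R_{\rm KL}(\theta,\hat p)=E_\theta D_{\rm KL}\big[N_d(\theta,I/n')\,\|\,\hat p(\cdot\mid X)\big],\qquad\Lambda=\log(1+n'/n).$$
The flat-prior predictive has risk $d\Lambda/2$. Komaki (2001) and George, Liang and Xu (2006) improved on it using superharmonicity conditions. The next theorem accommodates an arbitrary log-concave prior.

**Theorem 5 (Safe prediction).** *Let $\hat p_\pi$ be the Bayes predictive density under a log-concave prior $\pi$. There is a predictive density $\hat p$ such that, for all $\theta$,*
$$R_{\rm KL}(\theta,\hat p)\le\min\{d\Lambda/2,\ R_{\rm KL}(\theta,\hat p_\pi)+5\Lambda\}.$$

For a future trial of the same size as the current one, safety costs at most $5\log2<3.5$ nats in total.

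## 7 Conclusion

Historical information expressed by a log-concave prior can be used with no possibility of increasing total risk, at a cost of at most ten parameters. Among generalized power priors, a guarantee that is uniform in the dimension and the number of studies exists exactly when $\alpha\le-1$.

The results assume a Gaussian current study with known covariance. They concern total risk and do not protect each coordinate separately. Theorem 2 guarantees a gain once borrowing saves more than ten parameters; for smaller problems, (4) and Theorem 4 are the relevant statements.

Several questions remain open. The best constant in Theorem 2 lies between 2 and 10, and we have not determined it. We do not know whether Theorem 4 holds for every log-concave $\nu$. The lower bound for $\alpha>-1$ lets $K$ grow, and the price for fixed $K$ is open apart from the case in Corollary 1(ii).

---

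# SUPPLEMENTARY MATERIAL

## A Auxiliary Results

**Lemma 2.** *Let $\delta$ be firmly nonexpansive and $s\ge1$.*

*(i) $T_s$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $u_s(x)$ is continuous in $(s,x)$.*

*(ii) For fixed $x$ and $y_s=F(u_s(x))$, the function $|y_s|$ is nonincreasing in $s$ and $s|y_s|$ is nondecreasing.*

*(iii) If $F$ is differentiable at $u$, then $0\le k(u)\le d$. Moreover, $J_s(u)=\det\{I+(s-1)DF(u)\}$ is positive and satisfies $s\,\partial_sJ_s(u)\ge k(u)J_s(u)$.*

**Lemma 3.** *Let $b:[0,\infty)\to[0,\infty)$ be nonincreasing, with $e^{2\ell}b(\ell)$ nondecreasing. Then*
$$\int_0^\infty b(\ell)\,e^{-(b(\ell)+3)\ell}\,d\ell\le1 .$$

The lower bounds use a standard information inequality, in the spirit of Brown (1971), and one consequence of it.

**Lemma 4.** *Let $\tilde\delta$ be safe and $G=d-R(\cdot,\tilde\delta)$. Then $\int G\psi^2\le4\int|\nabla\psi|^2$ for all $\psi\in H^1(\mathbb R^d)$. In particular, $\int_{[-L,L]^d}G\le4^{d+1}L^{d-2}$ for all $L>0$.*

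**Lemma 5.** *For every $d\ge1$ and $\eta>0$, there is a nondegenerate Gaussian prior under which the posterior mean has Bayes risk at most $d-\min\{d,2\}+\eta$, while every safe estimator has Bayes risk at least $d-\eta$.*

## B Proofs

### B.1 Proofs for Section A

**Proof of Lemma 2.** (i) The equation $T_s(u)=x$ is equivalent to
$$u=x/s+(1-1/s)\,\delta(u).$$
The right side is a contraction in $u$, so the solution exists, is unique and depends continuously on $(s,x)$. Since $F$ is monotone and 1-Lipschitz, $|u-u'|\le|T_su-T_su'|\le s|u-u'|$.

(ii) Note that $\delta(u_s(x))=x-sy_s$. For $s<t$, condition (1) at $u_s(x)$ and $u_t(x)$ reads $\langle ty_t-sy_s,\,y_s-y_t\rangle\ge0$. Expanding and applying Cauchy–Schwarz gives
$$(|y_s|-|y_t|)\,(t|y_t|-s|y_s|)\ge0 .$$
If $|y_t|>|y_s|$, or if $t|y_t|<s|y_s|$, the two factors have strictly opposite signs. Neither can therefore occur.

(iii) Condition (1) gives $|Av|^2\le\langle Av,v\rangle$ for $A=DF(u)$ and all real $v$. Apply this to the real and imaginary parts of an eigenvector with eigenvalue $\lambda$, and add. With $p=\operatorname{Re}\lambda$ and $q=|\lambda|^2$, we obtain $p^2\le q\le p$, and hence $0\le p\le1$.

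It follows that $0\le k\le d$. Also $J_s=\prod_\lambda\{1+(s-1)\lambda\}>0$, because nonreal eigenvalues come in conjugate pairs. With $r=s-1$,
$$\operatorname{Re}\frac{s\lambda}{1+r\lambda}-p=\frac{r(p+q-2p^2)+r^2q(1-p)}{|1+r\lambda|^2}\ge0 .$$
Summing over the eigenvalues gives $s\,\partial_s\log J_s\ge k$. ∎

**Proof of Lemma 3.** The hypotheses imply that $b$ is Lipschitz and $-2b\le b'\le0$ almost everywhere. Define
$$S(\ell,b)=\frac{e^{-3\ell}}{1+b}\big\{1+b(1+2\ell)e^{-b\ell}\big\}.$$
Then $S\ge0$ and $S(0,b)=1$. Write $v=b\ell$ and $\kappa=e^{-3\ell}/(1+b)$. Differentiation gives
$$A_0:=-\partial_\ell S-be^{-(b+3)\ell}=\kappa\{3+(2bv+6v)e^{-v}\}\ge0$$
and
$$2b\,\partial_bS=\kappa\Big\{-\frac{2b}{1+b}+2b(1+2\ell)\Big(\frac1{1+b}-v\Big)e^{-v}\Big\}\ge-\kappa\{2+(2bv+4v^2)e^{-v}\}.$$
Therefore
$$A_1:=A_0+2b\,\partial_bS\ge\kappa\{1-(4v^2-6v)e^{-v}\}>0,$$
because the maximum of $(4v^2-6v)e^{-v}$ on $[0,\infty)$ is $18e^{-3}<1$, attained at $v=3$.

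Since $-b'\in[0,2b]$, the quantity
$$-\frac{d}{d\ell}S(\ell,b(\ell))-be^{-(b+3)\ell}=A_0-b'\,\partial_bS$$
is a convex combination of $A_0$ and $A_1$, and so is nonnegative. Integrating over $\ell$ proves the lemma. ∎

**Proof of Lemma 4.** Put $\gamma(x)=x-\tilde\delta(x)$. Safety gives $E_\theta|\gamma|^2\le4d$, and
$$G(\theta)=E_\theta[2\langle\gamma,X-\theta\rangle-|\gamma|^2].$$
Let $\psi$ be smooth with compact support. Fubini's theorem and integration by parts in $\theta$ give
$$\int G\psi^2=\int E_\theta\big[-4\psi\langle\nabla\psi,\gamma\rangle-\psi^2|\gamma|^2\big]\,d\theta\le4\int|\nabla\psi|^2 .$$
Since $0\le G\le d$, the inequality extends to $H^1$ by density. For the last claim, take $\psi(\theta)=\min\{1,(2-\|\theta\|_\infty/L)_+\}$. ∎

**Proof of Lemma 5.** Let $r=\min\{d,2\}$, write $\theta=(\theta',\theta'')\in\mathbb R^r\times\mathbb R^{d-r}$, and take $\nu=N_r(0,\varepsilon I)\otimes N_{d-r}(0,vI)$. Its Bayes risk is at most $d-r+2\varepsilon$.

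Let $\chi\in C_c^1(\mathbb R^r)$ equal one on the unit ball. Apply Lemma 4 with $\psi^2$ equal to $\chi(\theta')^2$ times the prior density of $\theta''$. Every safe estimator then satisfies
$$\int G\,d\nu\le d\,\nu(|\theta'|>1)+(2\pi\varepsilon)^{-r/2}\Big\{4\int|\nabla\chi|^2+\frac{d-r}{v}\int\chi^2\Big\}.$$
Choose $\varepsilon$ to make the first term small. Since $r\le2$, a logarithmic cutoff makes $\int|\nabla\chi|^2$ arbitrarily small. Having fixed $\chi$, take $v$ large. ∎

### B.2 Proofs for Section 3

**Proof of Proposition 1.** Define
$$H(x)=\int_1^\infty\big[\beta c^2s^{-a-3}\big]_{u_s(x)}\,ds\le\tfrac12d^2\sup\beta .$$
Since $|F|=\sqrt{2b}$,
$$\beta c\,s^{-a-2}|F|=\big(\beta b\,s^{-a-1}\big)^{1/2}\big(2\beta c^2s^{-a-3}\big)^{1/2}.$$
By Cauchy–Schwarz and (2), the integral of the left side along the path is at most $\sqrt{2H(x)}$. Hence the integral defining $\gamma$ converges absolutely, with a bound uniform in $x$, and
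$$|\gamma|^2\le2H.\tag{7}$$

The uniform bound justifies Fubini's theorem below. For each $s$, substitute $x=T_s(u)$, which is allowed by Lemma 2(i). Since $\partial_sT_s(u)=F(u)$,
$$-\int\langle\gamma,\nabla\phi\rangle\,dx=-\int\beta(u)c(u)\int_1^\infty s^{-a(u)-2}J_s(u)\,\frac{\partial}{\partial s}\phi(T_su)\,ds\,du .$$

A Lipschitz map has zero derivative almost everywhere on its zero set. Thus $F(u)\ne0$ for almost every $u$ with $c(u)>0$. For such $u$, the function $\phi(T_su)$ decays like a Gaussian in $s$, while $J_s(u)$ is a polynomial in $s$ with $J_1=1$. Integration by parts gives
$$-\int_1^\infty s^{-a-2}J_s\,\frac{\partial}{\partial s}\phi(T_su)\,ds=\phi(u)+\int_1^\infty\frac{\partial}{\partial s}\big(s^{-a-2}J_s\big)\,\phi(T_su)\,ds .$$
The point $u$ is fixed in this step, so no derivative of $a$, $\beta$ or $k$ is taken. By Lemma 2(iii), where $c>0$,
$$\frac{\partial}{\partial s}\big(s^{-a-2}J_s\big)\ge(k-a-2)\,s^{-a-3}J_s=c\,s^{-a-3}J_s .$$

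Multiply by $\beta c$, integrate over $u$, and reverse the substitution in the second term. This gives
$$-\int\langle\gamma,\nabla\phi\rangle\ge\int\beta c\,\phi+\int H\phi.\tag{8}$$
Inequalities (7) and (8) imply (3). When $\phi$ is the $N_d(\theta,I)$ density, the left side of (3) equals $d-E_\theta|X-\gamma(X)-\theta|^2$. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 2.** Take $\beta=1$ and $a=b+3$. Fix $x$ and put $s=e^\ell$. By Lemma 2(ii), the function $\ell\mapsto|y_s|^2/2$ satisfies the hypotheses of Lemma 3. The conclusion of that lemma is exactly (2).

The estimator of Proposition 1 is now (5), and its risk is at most
$$d-E_\theta(2k-|F|^2-10)_+=E_\theta\min\{d,\ \mathrm{SURE}+10\}.$$
The second inequality in (6) follows from Theorem 1. ∎

**Proof of Corollary 1.** (i) Consider the estimators whose risk is everywhere at most that of $\delta^{\rm safe}$. They form a nonempty convex subset of $L^2(N_d(0,I);\mathbb R^d)$, which is closed by Fatou's lemma. The set has a unique element of least norm, and the squared norm is the risk at $0$. Any estimator dominating this element lies in the set and has no larger norm, so the element is admissible. By Brown (1971, Theorem 3.1.1), every admissible estimator of a normal mean is almost everywhere a generalized Bayes estimator.

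(ii) Let $m$ be the marginal density under the prior $L_1$, so that $F=-\nabla\log m$. Then $\delta_\xi=x-wF$, where $w=\xi m/(1-\xi+\xi m)$ and $\nabla w=-w(1-w)F$. The unbiased risk estimate of $\delta_\xi$ is therefore
$$d-w(2k-|F|^2)+w(1-w)|F|^2\ge\min\{d,\mathrm{SURE}\}.$$
Combine this with the first inequality in (6), which applies by Lemma 1.

(iii) If $\delta$ is 1-Lipschitz, then $(x+\delta(x))/2$ is firmly nonexpansive, with $F_0=F/2$, $k_0=k/2$ and $b_0=|F|^2/8$. Apply Proposition 1 to it with $\beta=2$ and $a=2b_0+3$. Condition (2) follows from Lemma 3 applied to $2b_0$. Finally,
$$2\beta c=4(k_0-2b_0-5)_+=(2k-|F|^2-20)_+,$$
and Theorem 1 completes the proof. ∎

**Proof of Corollary 2.** Linear changes of parameter preserve log-concavity and commute with posterior means and modes. After whitening and rescaling the loss, we may assume that $\Sigma=I$ and $\lambda_{\max}(Q)=1$.

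Put $F_Q(v)=Q^{1/2}F(Q^{1/2}v)$. For $x=Q^{1/2}v$ and $x'=Q^{1/2}v'$, Lemma 1 gives
$$\langle F_Q(v)-F_Q(v'),v-v'\rangle\ge|F(x)-F(x')|^2\ge|F_Q(v)-F_Q(v')|^2 .$$
Thus $v-F_Q(v)$ is firmly nonexpansive. Let $\gamma_Q$ be the integral in (5) for this map, and set $\tilde\delta(x)=x-Q^{-1/2}\gamma_Q(Q^{-1/2}x)$.

Let $\phi$ be the density of $Q^{-1/2}X$. Then $-\nabla\log\phi(v)=Q^{1/2}(x-\theta)$, so the left side of (3) equals $\operatorname{tr}Q-R_Q(\theta,\tilde\delta)$. The right side equals
$$E_\theta\big(2\operatorname{tr}(Q\,DF)-F^\top QF-10\big)_+ .$$
Gaussian integration by parts gives $E_\theta[2\operatorname{tr}(Q\,DF)-F^\top QF]=\operatorname{tr}Q-R_Q(\theta,\delta)$, and the claim follows. ∎

**Proof of Lemma 1.** For the penalized estimator, and hence for the posterior mode, $F(x)$ is a subgradient of $\varphi$ at $\delta(x)$. Condition (1) is then the monotonicity of the subdifferential.

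For the posterior mean, $D\delta(x)=\operatorname{Cov}(\theta\mid x)$. The posterior density is a unit-covariance Gaussian density times a log-concave function, so its covariance is at most $I$ (Brascamp and Lieb, 1976). Hence $\delta(x)-\delta(x')=A(x-x')$ for a symmetric matrix $0\preceq A\preceq I$. Condition (1) follows from $A(I-A)\succeq0$.

For $z<0$, put $\varphi_0=0$ and $\varphi_j=-\log L_j$. Up to a constant,
$$-\log\pi_\alpha=-\log\pi_0+\frac1{|z|}\log\sum_{j=0}^K\xi_je^{|z|\varphi_j},$$
which is convex by Hölder's inequality. The case $z=0$ is immediate. ∎

**Proof of Theorem 3.** Let $\alpha\le-1$. The upper bound follows from Lemma 1 and Theorem 2. With $\pi_0=1$, $K=1$ and $\xi_1=1$, the prior $\pi_\alpha$ can be any nondegenerate Gaussian, so Lemma 5 gives the lower bound.

Now let $\alpha>-1$, so that $z>0$. Take $\pi_0=1$, $\xi_0=0$, and equal weights on the $N^d$ likelihoods
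$$L_j(\theta)=\exp(-h|\theta-hj|^2/2),\qquad j\in\{1,\dots,N\}^d .$$
Then $\pi_\alpha(\theta)\propto\prod_iq(\theta_i)$, where
$$q(t)=\Big\{\sum_{j=1}^Ne^{-zh(t-hj)^2/2}\Big\}^{1/z}.$$

Let $j(t)\in\{1,\dots,N\}$ minimize $|t-hj|$, and put $q_*(t)=e^{-h(t-hj(t))^2/2}$. If $|j-j(t)|=i\ge1$, then
$$(t-hj)^2-(t-hj(t))^2\ge h^2i(i-1).$$
For large $h$, uniformly in $N$, it follows that $q_*\le q\le4^{1/z}q_*$. Also $\int q_*\ge\frac12N\sqrt{2\pi/h}$ for large $h$. The normalized version of $q$ is therefore at most $A\mu$, where $A=2\cdot4^{1/z}$ and $\mu$ is the density of the equal mixture of the laws $N_1(hj,1/h)$.

Under $\mu$, write $\theta_i=hJ+\zeta$ and $X_i=\theta_i+Z$, with $\zeta\sim N_1(0,1/h)$ and $Z\sim N_1(0,1)$. Rounding to the nearest center has error
$$|hj(X_i)-\theta_i|\le|\zeta|+2|\zeta+Z|\,\mathbf 1\{|\zeta+Z|\ge h/2\}.$$
The right side tends to zero in $L^2$ as $h\to\infty$, uniformly in $N$. Given $\eta>0$, we can thus fix $h$ so that the posterior mean under $\pi_\alpha$ has Bayes risk at most $\eta$ for every $N$.

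For this $h$, we have $\mu\le C/N$ with $C$ independent of $N$. Lemma 4 with $L=2hN$ shows that every safe estimator satisfies
$$\int G\,d\pi_\alpha\le A^d\Big\{(C/N)^d\,4^{d+1}(2hN)^{d-2}+d^2\,P(|\zeta|>hN)\Big\}.$$
The right side tends to zero as $N\to\infty$. For large $N$, every safe estimator therefore has Bayes risk at least $d-\eta$, and the price of safety is at least $d-2\eta$. The price never exceeds $d$. ∎

**Proof of Remark 1.** Let $f$ be continuous and periodic, equal to $t$ on $[-A,A]$, with slope $-\varepsilon$ on the rest of a period. The estimator $\delta_i(x)=x_i-f(x_i)$ is $(1+\varepsilon)$-Lipschitz, and its risk is continuous and periodic.

Its risk at $0$ is at most $4d\,E[Z^2\mathbf 1\{|Z|>A\}]$ with $Z\sim N_1(0,1)$. Given $\eta>0$, for large $A$ the risk is below $\eta$ on a nonempty periodic open set. That set occupies a volume of order $L^d$ in $[-L,L]^d$. By Lemma 4, every safe estimator has $\inf G=0$ on it. Hence $\mathcal P(\delta)\ge d-\eta$. ∎

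**Proof of Theorem 4.** Let $m_t$ be the density of $\nu*N_d(0,tI)$. The marginal density under $\bar\nu$ is $M_t=\int_t^\infty m_s\,ds$, which is finite because $d\ge3$. Both functions solve the heat equation, and $\frac12\Delta M_t=\partial_tM_t=-m_t\le0$.

*Step 1: regularity and safety.* For either marginal $p_t$ and its corresponding posterior, Jensen's inequality applied to $e^{|\theta-x|^2/4t}$ gives
$$E\big[|\theta-x|^2\mid x\big]\le4t\log\{2^{d/2}p_{2t}(x)/p_t(x)\}.$$
For $M_t$ the right side is bounded in $x$, since $M_{2t}\le M_t$. For $m_t$ it is at most $2\int|x-\theta|^2\nu(d\theta)$, by Jensen's inequality and $m_{2t}\le(4\pi t)^{-d/2}$.

Consequently $|\log p_t|$, $|\nabla\log p_t|^2$, $\|\nabla^2\log p_t\|$ and $|\partial_t\log p_t|$ are $O(1+|x|^2)$, locally uniformly in $t$. Together with the second moment of $\nu$, this justifies the differentiations and integrations by parts below. Theorem 1, after rescaling, shows that $\delta_{\bar\nu}$ has risk at most $dt$.

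*Step 2: regret as a derivative.* Put $f_t=\log(m_t/M_t)$ and $\mathcal D(t)=Ef_t(\theta+\sqrt tZ)$, where $\theta\sim\nu$ and $Z\sim N_d(0,I)$ are independent. The Bayes regret equals
$$E|\delta_{\bar\nu}-\delta_\nu|^2=t^2E|\nabla f_t|^2 .$$
We have $\partial_t\log p_t=\frac12(\Delta\log p_t+|\nabla\log p_t|^2)$ and $E\Delta f_t=-E\langle\nabla f_t,\nabla\log m_t\rangle$. Hence
$$\mathcal D'(t)=E\big[\partial_tf_t+\tfrac12\Delta f_t\big]=-\tfrac12E|\nabla f_t|^2 .$$
This is the mismatched estimation identity of Verdú (2010), here with one improper prior.

*Step 3: data processing.* For $\rho\in(0,1)$, define $\mathcal Kp(x)=E[\rho^{-d}p((x-\eta_\rho)/\rho)]$. Self-decomposability gives $\mathcal Km_s=m_{\rho^2s}$ for all $s$, and therefore $\mathcal KM_t=\rho^{-2}M_{\rho^2t}$. The log-sum inequality gives
$$\mathcal Km_t\,\log\frac{\mathcal Km_t}{\mathcal KM_t}\le\mathcal K(m_tf_t).$$
Integrating yields $\mathcal D(\rho^2t)+\log\rho^2\le\mathcal D(t)$. Thus $\mathcal D(t)+\log t$ is nondecreasing, so $\mathcal D'(t)\ge-1/t$. By Step 2, the regret is at most $2t$.

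Optimality of the constant follows from Lemma 5 by rescaling. ∎

### B.4 Proofs for Section 6

**Proof of Theorem 5.** Let $W_t=t\theta+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Realize $X=W_n/n$ and $Y=(W_{n+n'}-W_n)/n'$. Let $\delta_t$ be the posterior mean under $\pi$ given $W_t/t\sim N_d(\theta,I/t)$, and let $r_t(\theta)$ be its risk. For a prior with finite marginals, Theorem 1 of Brown, George and Xu (2008), written in terms of the precision $t$, states that
$$R_{\rm KL}(\theta,\hat p_\pi)=\frac12\int_n^{n+n'}r_t(\theta)\,dt.\tag{9}$$

By Theorem 2 and rescaling, the safe version $\tilde\delta_t$ of $\delta_t$ has risk at most $\min\{d/t,\ r_t(\theta)+10/t\}$. It is jointly Borel in $(t,x)$ by (5), and $|\tilde\delta_t(x)-x|\le d/\sqrt t$ by Proposition 1.

Given $W_n$, let $\mathbb Q$ be the law on $[n,n+n']$ obtained from Brownian motion by the Girsanov change of measure with drift $\tilde\delta_t(W_t/t)$. The drift has linear growth, so $\mathbb Q$ is a probability measure (Karatzas and Shreve, 1991, Corollary 3.5.16). It does not depend on $\theta$. Let $\hat p(\cdot\mid X)$ be the density of $Y$ under $\mathbb Q$.

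The log-likelihood ratio of the true conditional path law to $\mathbb Q$ is
$$\int_n^{n+n'}\langle\theta-\tilde\delta_t,dB_t\rangle+\frac12\int_n^{n+n'}|\theta-\tilde\delta_t|^2\,dt,$$
and the stochastic integral has mean zero. Passing from the path to $Y$ cannot increase KL divergence. Therefore
$$R_{\rm KL}(\theta,\hat p)\le\frac12\int_n^{n+n'}\min\{d/t,\ r_t(\theta)+10/t\}\,dt .$$
Together with (9), this proves the theorem. ∎

## C Derivation of Explicit Examples

Let $\delta$ be the penalized estimator with convex penalty $\varphi$. Then $y_s$ is a subgradient of $\varphi$ at $\delta(u_s(x))=x-sy_s$. Hence $x-sy_s$ is the penalized estimator with penalty $s\varphi$.

**Example 1.** The estimator with penalty $s\varphi$ is $\mu+(I+sP)^{-1}(x-\mu)$, which gives $y_s$. The derivative $DF=P(I+P)^{-1}$ is constant.

**Example 2.** The estimator with penalty $s\varphi$ is soft thresholding at level $s\lambda$, which gives $y_s$. Coordinate $i$ contributes one to $k_s$ when $|u_{s,i}-\mu_i|<\lambda$, that is, when $|x_i-\mu_i|<s\lambda$. Ties occur for finitely many $s$ and do not affect (5).

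By Theorem 1, each coordinate of soft thresholding has risk at most $1+\lambda^2$. A coordinate with $\theta_i=\mu_i$ has risk
$$2\int_0^\infty t^2\,\frac{e^{-(t+\lambda)^2/2}}{\sqrt{2\pi}}\,dt\le e^{-\lambda^2/2}.$$
The total risk is therefore at most $r(1+\lambda^2)+de^{-\lambda^2/2}=2r\log(ed/r)$.

**Example 3.** The penalty takes only the values $0$ and $\infty$, so $s\varphi=\varphi$ and $u_s(x)=\Pi x+(x-\Pi x)/s$. Almost every $x$ is the sum of a point in the relative interior of a face and a vector in the relative interior of that face's normal cone. The same then holds for $u_s(x)$. Near such a point, $DF$ is the orthogonal projection onto the normal space of the face, and its trace is the codimension.
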